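\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Generalization under Finite-Rate Gating:\\ A Proof from One Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Mixture-of-Experts (MoE) model routes each input to an expert through a gate of information rate $R_g=I(X;T)$. Khalesi and Deylam Salehi bound its expected risk by $D(R_g)+\delta_m+\sqrt{(2/m)\,I(S;W)}$ whenever its expected empirical risk is at most $D(R_g)+\delta_m$. This letter proves their theorem from the definition of mutual information, with the same hypotheses and the same constant. The only analytic inequality used is $\ln x\ge 1-1/x$, applied to a single factorization of the likelihood ratio. What remains is to bound a fraction by its two endpoint values. The proof needs no moment-generating function, no Hoeffding or Pinsker inequality, no Taylor estimate and no optimization.
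\end{abstract}

\section{Introduction}
\label{sec:intro}

An MoE model~\cite{jacobs} divides a prediction task among several experts and lets a gate choose between them. Its risk has been bounded through Rademacher complexity~\cite{azran} and through local privacy of the gate~\cite{akretche}. Khalesi and Deylam Salehi~\cite{source} regard the gate as a channel. Their main result~\cite[Theorem~2]{source} bounds the risk by a rate-distortion term plus a term depending on the information $I(S;W)$ between the sample and the learned parameters.

All the difficulty of that result lies in the inequality
\begin{equation}
\label{eq:core}
I(S;W)\ge m\Delta^2/2,
\end{equation}
where $m$ is the sample size and $\Delta$ is the expected generalization gap. For this, \cite{source} cites Xu and Raginsky~\cite{xu}, who build on Russo and Zou~\cite{russo}. The existing proofs that we know have two analytic parts. The first brings in $I(S;W)$ through a change of measure. The second is a separate quadratic estimate, usually Hoeffding's lemma, which produces the square.

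\textbf{Novelty and Contribution:}
We remove the second part. The inequality $\ln x\ge1-1/x$ is the one used to show that $I(S;W)\ge0$. Applied to a suitable factorization, it gives the first step of
\begin{equation}
\label{eq:chain}
I(S;W)\ge\sum_{j=1}^m\E\!\left[\frac{\Delta\,(R(W)-\ell_j)}{1-\Delta\ell_j}\right]\ge\frac{m\Delta^2}{2},
\end{equation}
where $R(W)$ is the population risk and $\ell_j$ is the loss on the $j$th training example. The second step uses only that losses lie in $[0,1]$. Both signs of $\Delta$ are handled at once, and no outside result on generalization or concentration is invoked.

The factors have mean one when sample and parameters are independent. Products of this kind come from gambling~\cite{kelly}, and the closest earlier arguments use them too. Jang \emph{et al.}~\cite{jang} derive PAC-Bayes bounds from a family of such products, and ours belongs to that family. Wang and Mao~\cite{wang} use mean-one factors to avoid cumulant-generating functions in bounds based on a ghost sample. To obtain a square-root bound, both papers then bound $\ln(1+x)$ below by a parabola. Our lower bound $1-1/x$ is also the variational functional of the squared Hellinger distance, a divergence treated in~\cite{wang}. Logarithms of affine functions of the loss appear in~\cite{sakhi}, and a rational lower bound on the logarithm appears in~\cite{neu}. The contribution here is the short derivation~\eqref{eq:chain}, in particular the endpoint comparison that replaces the quadratic estimate. The theorems themselves are due to~\cite{xu,source}.

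\textbf{Organization:}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:info} and~\ref{sec:rd} state the two bounds and compare the argument with earlier ones. Section~\ref{sec:example} works out a one-bit example, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

\section{MoE with a Stochastic Gate}
\label{sec:model}

\textbf{System Model:}
We keep the setting of~\cite{source}. An example $(X,Y)$ has law $\mathcal D$. A parameter value $w=(w_{\rm gate},w_1,\dots,w_n)$ specifies $n$ experts $h_t(\cdot\,;w_t)$ and routing probabilities $g_{w_{\rm gate},t}(x)$. On input $x$, the gate draws an index $T$ with these probabilities and the model predicts $h_T(x;w_T)$. The loss $\ell$ takes values in $[0,1]$, and so does its average over the gate,
\begin{equation*}
\bar\ell(w,x,y)\triangleq\sum_{t=1}^n g_{w_{\rm gate},t}(x)\,\ell\big(h_t(x;w_t),y\big).
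\end{equation*}
All maps are assumed measurable.

\textbf{Learning Setup and Risk:}
An arbitrary learner, which may be randomized, maps $S=((X_j,Y_j))_{j=1}^m\sim\mathcal D^m$ to parameters $W$. With $\ell_j\triangleq\bar\ell(W,X_j,Y_j)$, the population and empirical risks are
\begin{equation}
\label{eq:risks}
R(w)=\E\big[\bar\ell(w,X,Y)\big],\qquad R_S(W)=\frac1m\sum_{j=1}^m\ell_j .
\end{equation}

\textbf{Mutual Information:}
Let $P$ be the joint law of $(S,W)$, and let $Q=\mathcal D^m\otimes P_W$ be the product of its marginals. Expectations of functions of $(S,W)$ are taken under $P$ unless written $\E_Q$. By definition, in nats,
\begin{equation*}
I(S;W)=\E[\ln f],\qquad f\triangleq dP/dQ,
\end{equation*}
when $P\ll Q$, and $I(S;W)=\infty$ otherwise.

\section{Mutual-Information Bound}
\label{sec:info}

The first statement is the form of the Xu--Raginsky bound given in~\cite[Theorem~1]{source}.

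\begin{theo}[Generalization gap]
\label{th:gap}
For every loss with values in $[0,1]$, every learner and every $m\ge1$,
\begin{equation}
\label{eq:gap}
\big|\E[R(W)]-\E[R_S(W)]\big|\le\sqrt{\frac2m\,I(S;W)} .
\end{equation}
\end{theo}
Appendix~\ref{app:one} derives this from the definitions above.

\begin{remark}[Comparison with earlier proofs]
Besides a change of measure, the earlier routes need the following.
\begin{itemize}
\item The proof in~\cite{xu} uses Hoeffding's lemma to bound an exponential moment, and then a discriminant argument. The variant in~\cite{hellstrom} replaces the Donsker--Varadhan formula by Jensen's inequality but keeps both steps.
\item Per-sample proofs~\cite{bu,rodriguez} use Hoeffding's lemma or Pinsker's inequality. Returning to $I(S;W)$ also takes the chain rule and concavity of the square root.
\item The most economical substitute for Hoeffding's lemma that we know bounds the exponential moment by $e^{-x}\le1-x+x^2/2$ for $x\ge0$, followed by $1+x\le e^x$~\cite{maurer,rivasplata}. One then tunes a parameter, and reflects the loss to obtain the other sign.
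\item Betting proofs~\cite{jang,wang} use $\ln(1+x)\ge x-ax^2$ and must keep the stake within the range where this holds.
\end{itemize}
In Appendix~\ref{app:one}, the tangent inequality that performs the change of measure also removes every logarithm. Only arithmetic is left after it.
\end{remark}

\begin{remark}[The constant]
The constant in~\eqref{eq:gap} is exactly that of~\cite{source}. Hoeffding's lemma gives the smaller bound $\sqrt{I(S;W)/(2m)}$~\cite{xu}. That refinement is not part of the theorems of~\cite{source}, and our argument does not give it.
\end{remark}

\section{Rate-Distortion Bound for Gating}
\label{sec:rd}

\subsection{Rate-Distortion Function}

For a given bank of experts $(w_1,\dots,w_n)$, the least loss attainable by gates of rate at most $r$ is
\begin{equation*}
D(r)\triangleq\inf_{P_{T|X}:\ I(X;T)\le r}\E\big[\ell(h_T(X;w_T),Y)\big].
\end{equation*}
As in~\cite{source}, $D$ refers to the realized bank, and $R_g\triangleq I(X;T)$ is the rate of the learned gate.

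\subsection{Risk Bound}

We can now state the main theorem of~\cite{source}.

\begin{theo}[Rate-distortion-generalization bound]
\label{th:main}
In the setting of Theorem~\ref{th:gap}, suppose that
\begin{equation}
\label{eq:hyp}
\E[R_S(W)]\le D(R_g)+\delta_m
\end{equation}
for some $\delta_m\ge0$. Then
\begin{equation}
\label{eq:main}
\E[R(W)]\le D(R_g)+\delta_m+\sqrt{\frac2m\,I(S;W)} .
\end{equation}
\end{theo}
Appendix~\ref{app:two} deduces this from Theorem~\ref{th:gap}.

\begin{remark}[Learned experts]
If the bank is learned, $D(R_g)$ is random. This causes no difficulty, because~\eqref{eq:gap} involves only deterministic numbers. Thus~\eqref{eq:main} holds for every realization for which~\eqref{eq:hyp} holds. The implication is also valid with $D(R_g)$ replaced by its mean in both lines. How the gate is trained to meet~\eqref{eq:hyp} plays no role.
\end{remark}

\section{A One-Bit Example}
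\label{sec:example}

Let $m=1$, let $X$ be constant, and let $Y$ be a fair bit. Take the $0$--$1$ loss and two experts that always predict $0$ and $1$, respectively. The learner sets the gate to choose the expert that predicts $Y_1$. Then $R_S(W)=0$, $R(W)=1/2$ and $I(S;W)=\ln2$, so~\eqref{eq:chain} reads $\ln2\ge1/4\ge1/8$.

The example also shows why we do not follow the appendices of~\cite{source}. They pass through the inequality $|\Delta|\le\sqrt{2I(S;L)/m}$, where $L$ is the loss on a fresh test example. Here $L=\mathbf 1\{Y\ne Y_1\}$ is independent of $S$, so $I(S;L)=0$ while $\Delta=1/2$. That intermediate inequality is therefore false in general. The two theorems of~\cite{source} are unaffected.

\section{Conclusion}
\label{sec:conclusion}

The risk bound for finite-rate gating follows from one tangent line of the logarithm. Independence of the examples shows that a product has mean one, and boundedness of the loss places a fraction between its endpoint values. No concentration estimate is required.

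\begin{thebibliography}{99}

\bibitem{jacobs}
R.~A. Jacobs, M.~I. Jordan, S.~J. Nowlan, and G.~E. Hinton, ``Adaptive mixtures of local experts,'' \emph{Neural Computation}, vol.~3, no.~1, pp.~79--87, 1991.

\bibitem{azran}
A.~Azran and R.~Meir, ``Data dependent risk bounds for hierarchical mixture of experts classifiers,'' in \emph{Proc. COLT}, 2004, pp.~427--441.

\bibitem{akretche}
W.~Akretche, F.~LeBlanc, and M.~Marchand, ``Tighter risk bounds for mixtures of experts,'' arXiv:2410.10397, 2024.

\bibitem{source}
A.~Khalesi and M.~R. Deylam Salehi, ``Mixture-of-experts under finite-rate gating: Communication--generalization trade-offs,'' arXiv:2602.15091, 2026.

\bibitem{xu}
A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017, arXiv:1705.07809.

\bibitem{russo}
D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.

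\bibitem{kelly}
J.~L. Kelly, Jr., ``A new interpretation of information rate,'' \emph{Bell Syst. Tech. J.}, vol.~35, no.~4, pp.~917--926, 1956.

\bibitem{jang}
K.~Jang, K.-S. Jun, I.~Kuzborskij, and F.~Orabona, ``Tighter PAC-Bayes bounds through coin-betting,'' in \emph{Proc. COLT}, 2023, arXiv:2302.05829.

\bibitem{wang}
Z.~Wang and Y.~Mao, ``Generalization bounds via conditional $f$-information,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2410.22887.

\bibitem{sakhi}
O.~Sakhi, I.~Aouali, P.~Alquier, and N.~Chopin, ``Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2405.14335.

\bibitem{neu}
G.~Neu, ``Explore no more: Improved high-probability regret bounds for non-stochastic bandits,'' in \emph{Proc. NeurIPS}, 2015.

\bibitem{hellstrom}
F.~Hellstr\"om and G.~Durisi, ``Generalization error bounds via $m$th central moments of the information density,'' arXiv:2004.09148, 2020.

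\bibitem{bu}
Y.~Bu, S.~Zou, and V.~V. Veeravalli, ``Tightening mutual information-based bounds on generalization error,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, no.~1, pp.~121--130, 2020.

\bibitem{rodriguez}
B.~Rodr\'iguez-G\'alvez, G.~Bassi, R.~Thobaben, and M.~Skoglund, ``Tighter expected generalization error bounds via Wasserstein distance,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{maurer}
A.~Maurer, ``A bound on the deviation probability for sums of non-negative random variables,'' \emph{J. Inequal. Pure Appl. Math.}, vol.~4, no.~1, Art.~15, 2003.

\bibitem{rivasplata}
O.~Rivasplata, I.~Kuzborskij, C.~Szepesv\'ari, and J.~Shawe-Taylor, ``PAC-Bayes analysis beyond the usual bounds,'' arXiv:2006.13057, 2020.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:gap}}
\label{app:one}

\begin{proof}
We may assume $I(S;W)<\infty$, so $f=dP/dQ$ exists and is positive $P$-almost surely. Put
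\begin{equation*}
G_j\triangleq R(W)-\ell_j\in[-1,1],\qquad \Delta\triangleq\frac1m\sum_{j=1}^m\E[G_j].
\end{equation*}
By~\eqref{eq:risks}, $\Delta$ is the gap to be bounded. A loss in $[0,1]$ with mean one equals one almost surely. Hence the event $\{G_j=1\}=\{R(W)=1,\ \ell_j=0\}$ is null under $Q$, and therefore under $P$. Thus $\Delta<1$.

Define
\begin{equation*}
\phi_j\triangleq\frac{1-\Delta\ell_j}{1-\Delta R(W)},\qquad M\triangleq\phi_1\cdots\phi_m .
\end{equation*}
Each numerator and denominator lies between the positive numbers $1$ and $1-\Delta$. Under $Q$, given $W$, the $\phi_j$ are independent with mean one, so
\begin{equation*}
\E[M/f]=\E_Q\big[M\mathbf 1\{f>0\}\big]\le\E_Q[M]=1 .
\end{equation*}
Apply $\ln x\ge1-1/x$ to each factor of $f=(f/M)\,\phi_1\cdots\phi_m$ and take expectations. The first factor contributes at least $1-\E[M/f]\ge0$, which leaves
\begin{equation}
\label{eq:tangent}
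I(S;W)\ge\sum_{j=1}^m\E\Big[1-\frac1{\phi_j}\Big]=\sum_{j=1}^m\E[K_jG_j],
\end{equation}
where $K_j\triangleq\Delta/(1-\Delta\ell_j)$.

For either sign of $\Delta$, the fraction $K_j$ is nondecreasing in $\ell_j\in[0,1]$, so $\Delta\le K_j\le\Delta/(1-\Delta)$. Since $1\pm G_j\ge0$,
\begin{align*}
2K_jG_j&=K_j(1+G_j)-K_j(1-G_j)\\
&\ge\Delta(1+G_j)-\frac{\Delta}{1-\Delta}\,(1-G_j).
\end{align*}
Taking expectations and averaging over $j$ replaces $G_j$ by $\Delta$ in the last line. With~\eqref{eq:tangent}, this gives
\begin{equation*}
\frac2m\,I(S;W)\ge\Delta(1+\Delta)-\Delta=\Delta^2 .\qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:two}

\begin{proof}
Theorem~\ref{th:gap} gives
\begin{equation*}
\E[R(W)]\le\E[R_S(W)]+\sqrt{\frac2m\,I(S;W)} .
\end{equation*}
Bounding the first term on the right by~\eqref{eq:hyp} yields~\eqref{eq:main}.
\end{proof}

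\end{document}
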